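# Intermittent Strategic Cooperation of Many Selfish Agents: Constant-Factor Equilibria for Pairwise Cooperation on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a path-planning game in which $k$ self-interested agents minimize their own arrival times and can shorten node delays by working together. Shedlezki and Agmon introduced the game for two agents and showed that it has a Pure Nash Equilibrium (PNE). We consider any number of agents, assuming that start and target nodes have no delay and that agents may choose when to leave each node. Exact equilibria can fail to exist for three agents. Our main result is that every undirected instance with pairwise cooperation has an $\alpha$-approximate PNE, computable in polynomial time, where $\alpha$ is a (very large) absolute constant. If delays keep decreasing up to groups of size $h$, we obtain the factor $O(\min\{h^8,\log k\})$ on undirected graphs. On directed graphs no constant factor is possible, even for pairwise cooperation.

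## 1 Introduction

Picture a fleet of delivery robots, each with a different owner, crossing a site with many heavy doors. One robot opens a door slowly, and two open it quickly. A robot may therefore change its route to reach a door where another is already working. In doing so it abandons an earlier partner, which is delayed and misses its own next meeting. Since a door can be arbitrarily heavy, a small change in timing can change an arrival time by an arbitrarily large factor. It is not clear that a large fleet has any plan that is even roughly stable.

Shedlezki and Agmon [1] analyzed this interaction for two agents and proposed the extension to more agents as future work. We study that extension, the **Intermittent Strategic Cooperation-Based $k$-Agent Path Planning (ICkPP)** problem. Throughout, start and target nodes have no delay, and an agent may hold at a node until a time of its choice. A joint strategy is an $\alpha$-PNE if no agent can improve its arrival time by more than a factor $\alpha$.

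We prove that on undirected graphs with pairwise cooperation, an $\alpha$-PNE always exists for an absolute constant $\alpha$ and can be found in polynomial time (Theorem 1). The constant does not depend on the number of agents, the graph or the delays. Some approximation is necessary already for three agents. Keeping the agents apart does not suffice either: for every constant, there are instances in which every equilibrium with that factor involves cooperation.

The proof rests on a dichotomy. If few comparable agents have endpoints near an agent's start or target, the traffic there can be scheduled so that the agent cannot exploit it. If many have endpoints near both, they can escort it.

When groups of up to $h$ agents are useful, the same construction gives the factor $O(h^8)$. A simpler one gives $O(\log k)$ on undirected graphs for every $h$ (Theorem 2). Finally, we show that on directed graphs no constant factor can be guaranteed, even for pairwise cooperation (Theorem 3).

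## 2 Related Work

The closest work is [1], which characterizes and computes two-agent equilibria on undirected graphs. Its analysis uses the fact that two agents cooperate along a single segment. We are not aware of an earlier guarantee for approximate equilibria with arbitrarily many agents in this game.

Many routing games have exact equilibria because they admit a potential in the sense of Rosenthal [2]. Examples are fair cost sharing [3], timed network games [4], hub-based platooning [5] and routing with crossing costs [6]. As in our model, the agents of [4, 5] choose their waiting times. There, however, company changes an agent's payoff and leaves its schedule intact, whereas here it changes the schedule. Group formation games with positive externalities are known to lack pure equilibria in general [7].

We borrow several tools. Our barriers around terminals are inspired by the moats of primal-dual Steiner forest algorithms [8]. We encode them by a weighted sum of truncated distance functions over scales, as in Assouad's embedding [9]. Theorem 2 uses ball growing from network decomposition [10, 11]. The lower bounds use Erdős's high-girth graphs and his deletion method [12].

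## 3 ICkPP: Problem Definition

> $k$ self-interested agents cross a common graph, each from its own start to its own target. Agents that work at a node together can shorten its delay. The goal is a joint strategy in which no agent can substantially improve its arrival time by changing its own plan.

The graph $G=(V,E)$ is undirected unless stated otherwise. Edge $uv$ has travel time $\ell_{uv}>0$. Node $v$ has delays $\tau_v^1\ge\tau_v^2\ge\dots\ge0$, where $\tau_v^j$ applies to a group of $j$ agents. An instance has *cooperation size* $h\ge2$ if $\tau_v^j=\tau_v^h$ for all $v$ and all $j\ge h$. *Pairwise cooperation* means $h=2$. We assume $k\ge2$, and we may always take $h\le k$.

Agent $i$ has a start $s_i$ and a reachable target $g_i\ne s_i$. All starts and targets have zero delay.

A *strategy* is a finite walk from $s_i$ to $g_i$, with a *release time* for each visit except the last. A visit to a node with $\tau_v^h<\tau_v^1$ may also be *marked*, meaning that the agent waits there for company.

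An agent *works* at a node from its arrival until it is *served*, both moments included. A set $S$ of agents working at $v$ is *ready* at time $t$ if all its members arrived by time $t-\tau_v^{|S|}$. The exception is that a single agent on a marked visit is never ready. All members of ready sets are served. An agent leaves at the later of its service time and its release time. The first visit is served at time $0$, and the last on arrival.

The cost $T_i$ is the time at which the walk ends, or $\infty$ if it never does.

**Definition 1 (Approximate PNE).** A joint strategy $\pi$ is an *$\alpha$-PNE* if $T_i(\pi)\le\alpha\,T_i(\pi_i',\pi_{-i})$ for every agent $i$ and every strategy $\pi_i'$.

For two agents, the service rule is that of [1], and marks express its deliberate waiting at cooperation nodes. We have added release times. We also require endpoints to be delay-free, whereas [1] only waives an agent's delay at its own endpoints.

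A visit to $v$ is *helped* if it is served less than $\tau_v^1$ after arrival. In that case another agent is working at $v$ at the moment of service.

Define edge lengths
$$w^j(uv)=\ell_{uv}+\tfrac12(\tau_u^j+\tau_v^j).$$
We call $w^1$ the *solo length* and $w^h$ the *convoy length*. For a walk between delay-free nodes, these are the travel times of one agent and of at least $h$ agents moving together. Let $d$ be the distance defined by $w^1$, and let $D_i=d(s_i,g_i)$.

A *timetable* prescribes arrival and departure times for all visits, consistently with the edge times. It is *safe* if every visit, say to $v$, satisfies one of the following:

1. it lasts at least $\tau_v^1$;
2. it lasts at least $\tau_v^h$, and at least $h$ agents are scheduled to arrive at $v$ at the moment it begins.

Agents play a timetable by using its departure times as release times, without marks.

**Lemma 1 (Safe Timetables).** Agents playing a safe timetable keep to it. If one agent deviates, the others keep to it at least until the deviator's first scheduled departure. If all visits satisfy condition 1, they keep to it throughout.

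*Proof.* Release times prevent early departures. By induction on time, it suffices to show that nobody is served late. This is clear under condition 1. Under condition 2, let $J$ be the agents scheduled to arrive together. If a ready set meets $J$, its union with $J$ is also ready. So the members of $J$ are served simultaneously, at the latest when $J$ becomes ready. A deviator belongs to no such set $J$ before its first scheduled departure. ∎

## 4 PNE Properties in ICkPP

Two examples show what an existence theorem has to allow for.

**Proposition 1 (Approximation Is Necessary).** There is an undirected three-agent instance with pairwise cooperation and no $\alpha$-PNE for any $\alpha<8/7$.

*Proof.* For $i\in\mathbb Z_3$, take a hub $c_i$ with $\tau^1=2$ and $\tau^2=0$. Agent $i$ has a *home* path $s_i,c_i,g_i$ with edge times $2,3$. It also has an *away* path $s_i,c_{i+1},g_i$ with edge times $4,2$.

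The home path guarantees time $7$, so in an $\alpha$-PNE everyone arrives before time $8$. The graph is bipartite and all edge times are at least $2$, so every agent takes one of its two paths. The away path takes time $8$ alone. Hence, if $i$ is away, then $i+1$ is at home.

Suppose that $i$ and $i+1$ are both at home. Then $i+1$ is alone at its hub, arrives there during $[2,3)$, and is working at time $4$. Agent $i$ could go away and arrive at time $6$. At home it is served no earlier than time $4$, so it pays at least $7>6\alpha$.

Thus home and away alternate around a cycle of length three, which is impossible. ∎

**Proposition 2 (Cooperation Is Necessary).** For every integer $\alpha\ge1$, there is an undirected instance with pairwise cooperation in which every $\alpha$-PNE has a helped visit.

*Proof.* Let $m=\alpha(2\alpha+1)+1$ and $\varepsilon=1/(2m)$. By [12], there is a graph with girth above $2m$ and chromatic number above $8\alpha$. Give its nodes delays $\tau^1=1$ and $\tau^2=0$. For each node, add a *local* agent whose start and target are new leaves attached to that node. For each ordered pair $(x,y)$ at hop distance $m-1$, add an agent whose start and target are new leaves attached to $x$ and $y$. All edge times are $\varepsilon$.

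Consider an $\alpha$-PNE without helped visits. No two agents work at an original node simultaneously, so removing an agent affects nobody. Each local agent finishes by time $2\alpha$. Its first visit to its node covers an interval $[c/2,(c+1)/2]$ with $c\in\{1,\dots,4\alpha\}$. Color the node by $c$.

Some color class contains a cycle, since otherwise $8\alpha$ colors would properly color the graph. Any $m$ consecutive nodes $x_1,\dots,x_m$ of this cycle form a shortest path. The agent for $(x_1,x_m)$ pays at least $m$.

Let this agent instead reach each $x_p$ at time $c/2+(p-1)\varepsilon$. No effect of the deviation can reach $x_p$ earlier, so the local agent is still working there. The deviator is served immediately at every node and arrives by time $2\alpha+1<m/\alpha$, a contradiction. ∎

## 5 Constructing an Approximate PNE

We sort the agents into geometric time scales. At each scale we set aside a sparse *reserve* of agents. Sparsity lets us surround one endpoint of each reserved agent with a barrier that it cannot cross early. Such an agent can therefore afford to escort others at that scale.

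### 5.1 Reserves

**Lemma 2 (Reserve).** Let $J$ be a set of agents with associated nodes $x_j$, and let $r>0$. In polynomial time one can find a *reserve* $R\subseteq J$ and disjoint *clusters* contained in $J$ such that:

1. every agent of $J\setminus R$ is in a cluster;
2. each cluster contains $h$ agents of $R$, and its nodes are pairwise within distance $6r$;
3. every ball of radius $r/2$ contains $x_j$ for at most $2h-1$ agents $j\in R$.

*Proof.* Call $j$ *crowded* if at least $h$ agents of $J$, counting $j$, have their nodes within distance $r$ of $x_j$. Choose as centers a maximal set of crowded agents at pairwise distances above $3r$. For each center choose a *crew* of $h$ agents within distance $r$. Different crews are more than $r$ apart.

Let $R$ consist of all crew members and all agents that are not crowded. Every other agent is within $3r$ of a center, and we assign it to one such center. A crew and the agents assigned to its center form a cluster. A ball of radius $r/2$ meets at most one crew and contains at most $h-1$ agents that are not crowded. ∎

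### 5.2 Levels and Barriers

Let $\ell_{\min}$ be the least edge time. For $a\ge-1$, put
$$\theta=\frac1{48h},\qquad \Lambda=\frac{9600h^2}{\theta^2},\qquad r_a=\frac{\Lambda^a\ell_{\min}}2,\qquad t_a=240h^2r_a.$$
These choices give
$$40\,t_{a-1}=\theta^2r_a.\tag{1}$$
Let $A\ge1$ be the least integer with $r_A\ge\max_iD_i$. For a walk or node set $Q$, let $\operatorname{osc}(f,Q)$ be the maximum of $f$ on $Q$ minus its minimum.

Algorithm 1 gives every agent a *level* and constructs functions $f_a:V\to\mathbb R$, working from the largest scale down.

**Definition 2 (Route).** Given $f_{a+1}$, an *$a$-route* of agent $i$ is a walk $Q$ from $s_i$ to $g_i$ such that:

- its convoy length is at most $r_a$;
- each of its edges has solo length at most $r_a$;
- $\operatorname{osc}(f_{a+1},Q)\le3r_a$.

**Algorithm 1: Levels and Barriers**

Set $f_A=0$. For $a=A-1,\dots,0$:

1. Let $E_a$ be the agents that have no level yet and have $D_i>r_a$.
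2. Let $C_a$ be the agents of $E_a$ that have an $a$-route. Fix one such route for each.
3. Apply Lemma 2 to the starts of $C_a$ with $r=r_a$. This gives a reserve $S_a$ and the *start clusters*.
4. Apply Lemma 2 to the targets of $C_a\setminus S_a$ with $r=r_a$. This gives a reserve $R_a$ and the *target clusters*.
5. Let $U_a=C_a\setminus(S_a\cup R_a)$. Give level $a$ to all agents of $E_a\setminus U_a$.
6. Let $Z_a=\{s_i:i\in S_a\}\cup\{g_i:i\in R_a\}$. With $d(v,\emptyset)=\infty$, set
$$f_a(v)=\theta f_{a+1}(v)+\min\{2\theta r_a,\ d(v,Z_a)\}.$$

There are no $0$-routes, so every agent receives a level. By induction, $|f_a(u)-f_a(v)|\le2d(u,v)$ for all $u,v$. Line 6 also gives, for every $Q$,
$$\operatorname{osc}(f_a,Q)\le\theta\operatorname{osc}(f_{a+1},Q)+2\theta r_a,\qquad \operatorname{osc}(f_{a+1},Q)\le\theta^{-1}\operatorname{osc}(f_a,Q)+2r_a.\tag{2}$$

**Lemma 3 (Barrier).** Let $i\in S_a\cup R_a$. Let $Q$ be a walk from $s_i$ to $g_i$ whose edges have solo length at most $2\theta r_a$. Then $\operatorname{osc}(f_a,Q)\ge\theta r_a$.

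*Proof.* Put $\beta=2\theta r_a$. One end $z$ of $Q$ lies in $Z_a$, and the other is at distance $D_i>r_a$ from $z$.

Split $[0,r_a/2)$ into $4h$ half-open intervals of length $3\beta$. By Lemma 2, at most $4h-2$ nodes of $Z_a$ lie within $r_a/2$ of $z$. Hence one of the intervals contains no value $d(z,z')$ with $z'\in Z_a$.

The distance from $z$ changes by at most $\beta$ along each edge of $Q$. So some node $v$ of $Q$ has $d(z,v)$ in the closed middle third of that interval. The triangle inequality gives $d(v,Z_a)\ge\beta$. Therefore
$$f_a(v)-f_a(z)\ge\beta-2\theta\,d(z,v)\ge\theta r_a.\qquad∎$$

### 5.3 Team Trips

An *$a$-trip* is a safe timetable for a team of agents, each beginning at its own start, that lasts at most $t_a/4$. We also require that $\tau_v^1\le t_a$ at every node it visits, and that $f_a$ has oscillation at most $t_a$ on these nodes. An agent with $D_i\le r_a$ can make an $a$-trip alone along a shortest path.

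We do not know in advance which agents of $U_a$ will leave at smaller scales. The next lemma therefore serves every subset of $U_a$.

**Lemma 4 (Delivery).** For every $X\subseteq U_a$ there are $a$-trips whose teams are disjoint subsets of $X\cup S_a\cup R_a$ and together cover $X$. Every agent of $X$ ends at its target. Every other team member ends at its own start or its own target.

*Proof.* Write $r=r_a$. Restrict the start clusters to $X\cup S_a$ and the target clusters to $X\cup R_a$. Each cluster still has at least $h$ members. Each agent of $X$ is in one cluster of each kind, and every other agent is in at most one cluster.

*Forming teams.* Suppose that some unused $j\in X$ has at least $h$ unused agents in each of its two clusters. Choose $h$ unused *starters* from its start cluster and $h$ unused *finishers* from its target cluster, with $j$ in both sets. Their union is a *core*, and its members become used. Repeat as long as possible.

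Every unused agent of $X$ now lies in a cluster with at most $h-1$ unused members. This cluster contains a member of some core, and we attach the agent to that core. A core has at most $2h-1$ members. It meets at most $2h$ clusters: the two of $j$, and at most one more for each other member. So a core and its attached agents form a team of size at most $2h-1+2h(h-1)<2h^2$.

*The team's network.* Take the union of the members' routes, and add the following shortest paths, called links:

- from each starter's start to $s_j$;
- from each finisher's target to $g_j$;
- from each attached agent's endpoint to the corresponding endpoint of the core member whose cluster it shares.

The network is connected. It consists of fewer than $2h^2$ routes and at most $2(h-1)+2h(h-1)<2h^2$ nontrivial links. Each link has solo length at most $6r$. Hence the total convoy length is at most $14h^2r$, and every node has $\tau^1\le12r\le t_a$.

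By (2), $f_a$ oscillates by at most $5\theta r\le r$ on a route. It oscillates by at most $12r$ on a link. Its oscillation on the network is therefore at most $26h^2r\le t_a$.

*The trip.* The team moves in four stages.

1. The starters walk individually to $s_j$.
2. They make a closed tour of the network together, collecting all other members at their starts.
3. The convoy makes a second closed tour. It leaves each member that is not a finisher at its target if the member is in $X$, and at its start otherwise.
4. The finishers follow the route of $j$ to $g_j$ together, and then walk individually to their targets.

The convoy always has at least $h$ members, so the timetable is safe. Each tour can follow a spanning tree, using each of its edges twice. The total time is at most
$$6r+2\cdot28h^2r+r+6r\le60h^2r=t_a/4.\qquad∎$$

### 5.4 Existence Guarantee

Algorithm 2 runs the trips of each scale in two time slots. Trips that share a slot occupy well-separated bands of values of $f_a$.

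**Algorithm 2: Equilibrium Schedule**

For each phase $a=1,\dots,A$:

1. Consider the agents of level $a-1$ that have not yet been delivered to their targets.
2. Give each of them with $D_i\le r_a$ an individual $a$-trip. Apply Lemma 4 to the set $X$ of the others.
3. For each trip, let $n$ be the integer such that the minimum of $f_a$ on its nodes lies in $[4nt_a,4(n+1)t_a)$.
4. Run the trip in the slot $(t_a/2,3t_a/4]$ if $n$ is even, and in $(3t_a/4,t_a]$ if $n$ is odd.

Agents hold at their starts when they are not on a trip.

The schedule is well defined. An agent of level $a-1$ with $D_i>r_a$ belonged to $E_a$ and did not receive level $a$, so $X\subseteq U_a$. In phase $A$, the set $X$ is empty. An agent of level $b$ does not move before phase $b$. After phase $b$ it is either delivered or at its start, and it is delivered by time $t_{b+1}$.

**Lemma 5 (Confinement).** Suppose that an agent of level $b$ deviates. Let $Q_a$ be the prefix of its walk formed by the visits served by time $t_a$. For $-1\le a<b$, every edge of $Q_a$ has solo length at most $2t_a$, and
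$$\operatorname{osc}(f_{a+1},Q_a)<\theta r_{a+1}.$$

*Proof.* We use induction on $a$. Since $t_{-1}<\ell_{\min}$, the prefix $Q_{-1}$ is a single node.

Let $0\le a<b$ and $t=t_a$. The deviator is not scheduled to move by time $t$. By Lemma 1, all other agents keep to the schedule until then.

Every node of $Q_a$ has $\tau^1\le t$. For an unhelped visit, this holds because the agent spent that long there. For a helped visit, it holds because the node lies on a trip of phase at most $a$. Every edge of $Q_a$ has travel time at most $t$, and hence solo length at most $2t$. We also obtain the following.

> $(*)$ If the interior visits of a subwalk of $Q_a$ are unhelped, its solo length is at most $t$ plus the time between its first and last services.

Split the visits after $Q_{a-1}$ into three consecutive, possibly empty, parts: those served in $(t_{a-1},t/2]$, and those served in each of the two slots.

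Nobody else works during $(t_{a-1},t/2]$. By $(*)$, the first part has solo length at most $3t/2$, so $f_a$ oscillates by at most $3t$ on it.

During a slot, other agents work only at nodes where $f_a$ lies in a band $[4nt,(4n+5)t)$, with $n$ of a fixed parity. These bands repeat with period $8t$ and are separated by gaps of length $3t$.

Suppose that $f_a$ oscillates by at least $11t$ on the part served in this slot. Then this part has values on both sides of some gap. It therefore contains a subwalk that joins the two sides and has all its interior visits in the gap. Those visits are unhelped. By $(*)$, the subwalk has solo length at most $5t/4$, so $f_a$ changes by at most $5t/2<3t$ along it. This is a contradiction.

The function $f_a$ changes by at most $4t$ on each of the at most three edges joining the parts. Together with the induction hypothesis, this gives
$$\operatorname{osc}(f_a,Q_a)\le\theta r_a+3t+2\cdot11t+3\cdot4t\le38t.$$
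By (2) and (1),
$$\operatorname{osc}(f_{a+1},Q_a)\le38t/\theta+2r_a<40t/\theta=\theta r_{a+1}.\qquad∎$$

**Theorem 1.** Every undirected ICkPP instance (with release times and delay-free endpoints) of cooperation size $h$ has a $\Lambda^2$-PNE, where $\Lambda^2=O(h^8)$. For rational data it can be computed in polynomial time. In particular, for pairwise cooperation the factor is an absolute constant.

*Proof.* Use the joint strategy of Algorithm 2. An agent $i$ of level $b$ arrives by time $t_{b+1}=\Lambda^2t_{b-1}$. It suffices to show that no deviation arrives by time $t_{b-1}$.

Suppose that one does. Its whole walk is then $Q=Q_{b-1}$. Every visit to a node $v$ takes at least $\tau_v^h$, so $Q$ has convoy length at most $t_{b-1}\le r_b$. By Lemma 5, its edges have solo length at most $2t_{b-1}\le2\theta r_b$, and
$$\operatorname{osc}(f_b,Q)<\theta r_b.$$
By (2), $\operatorname{osc}(f_{b+1},Q)\le3r_b$. Thus $Q$ is a $b$-route, and $i\in C_b$.

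Since $i$ received level $b$, it lies in $S_b\cup R_b$. Lemma 3 now gives $\operatorname{osc}(f_b,Q)\ge\theta r_b$, a contradiction. ∎

**Complexity Analysis.** The number $A$ of scales and the bit lengths of all values are polynomial in the input size. To search for an $a$-route, try each value $y$ taken by $f_{a+1}$. Keep the nodes with $f_{a+1}\in[y,y+3r_a]$ and the edges of solo length at most $r_a$, and run Dijkstra's algorithm with convoy lengths. This takes $O(Ak|V|)$ shortest-path computations in total. Reserves, teams and tours are constructed greedily in polynomial time.

## 6 Large Groups and Directed Graphs

When $h$ is large, a different schedule gives a better factor.

**Theorem 2.** Every undirected ICkPP instance (with release times and delay-free endpoints), of any cooperation size, has an $O(\log k)$-PNE. For rational data it can be computed in polynomial time.

*Proof Sketch.* Every agent allows for the full solo delays and advances in short pieces. In each time slot, the agents that move form separated clusters of logarithmic diameter. A deviator can use only one cluster per slot. The full proof is in Appendix A.

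The trips of Lemma 4 retrace their steps, which may be impossible on a directed graph. In fact, the conclusion of Theorem 1 fails there.

**Theorem 3.** For every $\alpha\ge1$, there is a directed ICkPP instance (with release times and delay-free endpoints) with pairwise cooperation and no $\alpha$-PNE.

*Proof Sketch.* We use many triples resembling that of Proposition 1, whose paths continue through long corridors of gates. If a triple can obtain help in all its corridors, one of its members must leave its hub late. These delayed agents make help available at later times to another family of triples, which must delay further. Eventually the delay exceeds a deadline that almost all agents have to meet. The full proof is in Appendix B.

## 7 Conclusions

With release times and delay-free endpoints, pairwise cooperation among any number of selfish agents can be stabilized to within a constant factor on undirected graphs. On directed graphs it cannot.

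Our constant is about $10^{17}$ and has not been optimized, while the lower bound is $8/7$. The equilibrium also comes with no guarantee relative to the optimal social welfare. It remains open whether the factor can be made independent of both $h$ and $k$, and whether release times or delay-free endpoints can be dispensed with.

## Appendix A: Proof of Theorem 2

All lengths in this proof are solo lengths. Let $q=\lceil\log_2k\rceil$.

For agent $i$, let $e_i$ be the least integer $e$ for which it has a path of length at most $q2^e$ whose edges have length at most $2^e$. Cut this path greedily into at most $q$ pieces of length at most $2\cdot2^e$. Its nodes have $\tau^1\le2\cdot2^e$. Traversing a piece alone and being served at its end takes at most $3\cdot2^e$.

**The schedule.** Agents with $e_i=e$ use $5q$ slots of length $3\cdot2^e$, which fill the interval $(15q2^e,30q2^e]$. These intervals are disjoint for different $e$.

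Before a slot, give each unfinished agent of this scale weight $2^p$, where $p$ is its number of remaining pieces. Call two such agents adjacent if their next pieces are within distance $5\cdot2^e$.

In this adjacency graph, grow a ball around a heaviest remaining agent until the next layer weighs no more than the ball. Select the ball, delete it together with that layer, and repeat. Each growth step more than doubles the weight, so every ball has radius at most $q$. The selected balls are pairwise non-adjacent and carry at least half of the weight.

The selected agents traverse one piece, allowing for the full solo delays, while the others hold. The total weight starts at most at $k2^q\le4^q$ and is multiplied by at most $3/4$ per slot. Since $(3/4)^5<1/4$, agent $i$ finishes by time $30q2^{e_i}$. The construction takes polynomial time. By Lemma 1, the others keep to this timetable under any deviation.

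**Deviations.** Suppose that $i$ deviates and arrives at time $t$. Two successive helped visits served in the same slot of scale $e$ are at distance at most $3\cdot2^e+2\cdot2^e$. Hence all helped visits in a slot lie on pieces belonging to a single ball. The first and last of them are therefore joined by a walk of length $O(q2^e)$ with edges of length at most $5\cdot2^e$. In every slot, replace the subwalk between these two visits by such a walk.

The slots that begin before $t$ have total duration at most $2t$. So the inserted walks have total length $O(qt)$ and edges of length $O(t)$. The retained edges have total length $O(t)$, since at most two helped visits per slot remain.

Thus $i$ has a walk of length $O(qt)$ with edges of length $O(t)$. This gives $2^{e_i}=O(t)$, so its scheduled arrival time is $O(t\log k)$. ∎

## Appendix B: Proof of Theorem 3

Notation in this appendix is local. We may assume that $\alpha$ is an integer. Put
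$$H=12\alpha,\quad m=\alpha(H+2)+1,\quad m'=\alpha(H+1+m)+1,\quad K=\alpha m',\quad P=2H^2,\quad \gamma=\frac1{8H}.$$

### B.1 The Instance

A *gate* is a node with $\tau^1=1$ and $\tau^2=0$. Each gate has its own agent, its *keeper*. The keeper's private start has an edge of time $10$ into the gate, and the gate has an edge of time $1$ to the keeper's private target. All other agents are *travellers*.

A *site* is a set of gates, with more gates than there are travellers. There are $P$ *boards*. Board $p$ has $n_p=\rho_pn_{p-1}$ sites, where $n_0=n$. A *track* in board $p$ is a sequence of $L_p$ of its sites. Put $\varepsilon_p=1/(4H^2L_p)$. The positive integers $\rho_p$, $L_p$ and $M_{p,j}$ are fixed below, independently of $n$.

Every nonempty $F\subseteq\{1,\dots,P\}$ with $j=|F|\le H$ defines a *family* of $N_F=n_{\max F-1}$ triples of travellers. The *last board* of these travellers is $\max F$. Put $u_j=H-j+1$.

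Each triple has private hubs $c_i$, $i\in\mathbb Z_3$, with $\tau^1=3$ and $\tau^2=0$. Its traveller $i$ has private endpoints and the following options:

- a direct edge $s_i\to g_i$ of time $m'$;
- an edge $s_i\to c_i$ of time $u_j$, followed by a *home corridor*;
- an edge $s_i\to c_{i+1}$ of time $u_j+2$, followed by an *away corridor*.

A corridor runs from its hub $z_0$ through private delay-free nodes $z_1,\dots,z_j$. It ends with an edge $z_j\to g_i$, of time $m$ for a home corridor and time $1$ for an away corridor.

Let $p$ be the $e$-th smallest element of $F$. The nodes $z_{e-1}$ and $z_e$ are joined by parallel tracks in board $p$. There are $M_{p,j}$ tracks if $p<\max F$, and $\rho_pM_{p,j}$ if $p=\max F$. Each track is realized by directed edges:

- from $z_{e-1}$ to all gates of its first site, with time $j\varepsilon_p$;
- from all gates of each site to all gates of the next, with time $2j\varepsilon_p$;
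- from all gates of its last site to $z_e$, with time $j\varepsilon_p$.

The edge times from $z_0$ to $z_j$ along any choice of tracks sum to at most $1/2$. All sites of all tracks are chosen independently and uniformly from their boards.

### B.2 Choice of Constants

We fix the constants for $p=1,\dots,P$ in order. First take
$$L_p\ge\max\{2K,\ 192\cdot6^P\rho_1\cdots\rho_{p-1}\},\qquad \delta_{p,H}=\frac1{2H}.$$
For $j=H,\dots,1$, choose $M_{p,j}$ large, then $\sigma_{p,j}>0$ small, and put $\delta_{p,j-1}=\sigma_{p,j}\varepsilon_p/(HL_p)$. Finally choose $\rho_p$ large.

These choices make the following properties hold with probability tending to $1$ as $n\to\infty$. Here $j=|F|$, and we omit subscripts in the estimates.

**(A)** *Let $p\in F$, and let $X_1,\dots,X_{L_p}$ each contain at least $\delta_{p,j}n_p$ sites of board $p$. Then fewer than $\gamma N_F$ triples of $F$ have a corridor with no track in $X_1\times\dots\times X_{L_p}$.*

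The number of tracks per corridor in board $p$, multiplied by $N$, equals $M\max\{N,n_p\}$. A union bound over the sets and over one offending corridor per offending triple gives failure probability at most
$$2^{Ln_p}\,7^N\exp(-\gamma\delta^LM\max\{N,n_p\}).$$
This is at most $2^{-N}$ when $M$ is large in terms of $L$, $\delta$ and $\gamma$.

**(B)** *Let $p\in F$ with $p<\max F$. Any set of at most $\sigma_{p,j}n_p$ sites of board $p$ meets the tracks of fewer than $\gamma N_F$ triples of $F$.*

Here $n_p\le N$. The failure probability is at most $4^N(6ML\sigma)^{\gamma N}$, which is at most $2^{-N}$ for small $\sigma$.

**(C)** *Put $B_p=3\cdot2^Pn_{p-1}$. Suppose that each traveller with last board $p$ selects at most one of its tracks in that board. Then fewer than $4B_p$ positions of the selected tracks lie on sites that occur more than once in the selection.*

There are at most $B=B_p$ such travellers. A violation requires $2B$ positions that repeat an earlier site. With $M=\max_jM_{p,j}$, the failure probability is at most
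$$(2\rho M+1)^B\,2^{BL}\,(BL/n_p)^{2B}.$$
Since $B/n_p=3\cdot2^P/\rho$, this is at most $2^{-B}$ for large $\rho$.

Next, form the incidence multigraph between triples and sites, with one edge for each occurrence of a site in a track. Let $\Gamma$ be $K$ divided by the least edge time. There are $O(n)$ triples, each with $O(1)$ occurrences, and each board has at least $n$ sites. So the expected number of cycles of length at most $2\Gamma+2$, including pairs of parallel edges, is $O(1)$.

Fix a large $n$ and an outcome that satisfies (A)–(C) and has at most $n/16$ such cycles. Delete a triple from each of these cycles. Properties (A)–(C) persist, with $N_F$ still denoting the original number of triples.

**Lemma 6 (Isolation).** Consider a walk of total edge time at most $K$ from an agent's start to its target. For a traveller, it uses only edges of its own triple. For a keeper, it uses only its own two edges.

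*Proof.* The triples and sites used by the walk span a connected subgraph of the incidence graph with at most $2\Gamma+1$ vertices. This subgraph is a tree. Root it at the traveller's triple or at the keeper's site.

Suppose that the walk uses a triple other than the root. Let $Y$ be such a triple farthest from the root. A maximal run of edges of $Y$ begins and ends at a site that is the root or is shared with another used triple. This site can only be the parent of $Y$. But $Y$ uses each site at most once and its corridors are acyclic, so no run of its edges returns to a site. ∎

### B.3 No Approximate Equilibrium

Suppose that an $\alpha$-PNE exists. Keepers finish by time $H$, and travellers by time $K$. By Lemma 6, each traveller either takes its direct edge or follows one of its corridors, using one track per board. It has at most $K$ unhelped gate visits.

Call a traveller *late* if, after time $H$, it works at a gate outside its last board.

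**Lemma 7.** At most $n/16$ travellers are late.

*Proof.* Let $y_p$ be the number of late travellers with last board $p$. Each of them has at least $L_p/2$ helped visits in board $p$. These occur after time $H$, so the helpers are travellers.

Apply (C) to the tracks actually used. Fewer than $4B_p$ of these visits lie on repeated sites. The others lie on distinct sites, each visited by a late traveller whose last board is greater than $p$. Hence
$$y_p\le\frac{8B_p}{L_p}+2\sum_{q>p}y_q\le\frac{n}{8\cdot3^P}+2\sum_{q>p}y_q.$$
Solving this recurrence from $p=P$ downward gives $\sum_py_p\le\frac{3^P-1}2\cdot\frac n{8\cdot3^P}\le n/16$. ∎

An *opening* for a family $F$ is a gate together with a time $t\le H$ such that, in the equilibrium, one of the following holds:

1. the gate's keeper is working at time $t$, and no traveller's walk contains the gate;
2. a traveller of another family arrives at the gate at time $t$.

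**Lemma 8.** Suppose that a traveller $i$ of $F$ deviates to a walk through one of its corridors and reaches the gate of an opening at its time. Then it is served immediately.

*Proof.* In the first case, nobody else visits the gate, so the keeper is still working.

In the second case, let $y$ be the preceding node on the other traveller's walk. Effects of the deviation propagate only along edges. They therefore cannot reach $y$ sooner than the least edge time of a walk from $s_i$ to $y$.

If that time were at most $H$, we could extend such a walk to the gate and then along the corridor of $i$. This would give a walk from $s_i$ to $g_i$ of edge time at most $H+1+m\le K$ that uses an edge of another triple, contrary to Lemma 6. So the other traveller arrives as before. ∎

Call a family $F$ with $|F|=j$ *open* if there are sets $O_{p,l}$ of openings for $F$ in board $p$, for $p\in F$ and $1\le l\le L_p$, with the following properties. The sets are ordered lexicographically.

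- **(O1)** $O_{p,l}$ involves at least $\delta_{p,j}n_p$ sites.
- **(O2)** All times in the first set are at least $u_j+3+j\varepsilon_{\min F}$.
- **(O3)** For consecutive sets, in boards $p$ and $p'$ (possibly equal), every time in the second exceeds every time in the first by at least $j(\varepsilon_p+\varepsilon_{p'})$.

**Lemma 9.** Some family with $|F|=H$ is open.

*Proof.* Every site has a gate that lies on no traveller's walk. Its keeper works throughout a unit interval inside $[10,H]$. This interval contains $[c/2,(c+1)/2]$ for an integer $c$ with $20\le c<2H$. Color the site by $c$.

Give each board its most frequent color. Since $P=2H^2$, some $H$ boards have the same color $c$, and we let $F$ consist of them. Use the chosen gates of color $c$ in these boards. Give the first set time $c/2$, and space the later sets exactly as in (O3). The total spacing is at most $1/2$, so all the keepers involved are working at the required times. Since $u_H=1$, (O2) holds as well. ∎

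**Lemma 10.** If $F$ is open and $j=|F|\ge2$, then $F'=F\setminus\{\max F\}$ is open.

*Proof.* Call a triple of $F$ *good* if each of its corridors has, in every board $p\in F$, a track whose $l$-th site is involved in $O_{p,l}$ for all $l$. By (A), fewer than $N_F/8$ triples are not good.

Suppose that a member of a good triple deviates and is served at a hub by time $u_j+3$. By (O2), (O3) and Lemma 8, it can use release times to meet an opening at every site of its corridor. It then arrives by time $H+1+m$ at home, or by time $H+2$ away. The home deviation is always available, so no member of a good triple uses its direct edge.

We claim that in the equilibrium, some member of each good triple leaves its hub at time $u_j+4$ or later. Suppose not. An away traveller that is alone is served no earlier than $u_j+5$. So if $i$ is away, then $i+1$ is at home. If $i$ and $i+1$ are both at home, then $i+1$ is alone at its hub, arrives during $[u_j,u_j+1)$, and is working at time $u_j+2$. Traveller $i$ could then arrive by time $H+2$, although it pays at least $m>\alpha(H+2)$. Thus home and away would alternate around a cycle of length three. This proves the claim.

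Choose such a member from each good triple, and discard those that are late. By Lemma 7, the resulting set $Y$ satisfies
$$|Y|\ge N_F-N_F/8-n/16-n/16\ge3N_F/4.$$

For $p\in F'$, divide $[0,H]$ into $H/\varepsilon_p$ intervals of length $\varepsilon_p$. For each position $l$ and each interval $I$, collect the arrivals during $I$ of members of $Y$ at the $l$-th gate of their tracks in board $p$. These arrivals are openings for $F'$. Since no member of $Y$ is late, every arrival of a member of $Y$ in board $p$ lies in one of these collections.

Call a collection *thin* if it involves fewer than $\delta_{p,j-1}n_p$ sites. The thin collections of board $p$ involve at most
$$L_p\cdot\frac H{\varepsilon_p}\cdot\delta_{p,j-1}n_p=\sigma_{p,j}n_p$$
sites in total. By (B), fewer than $N_F/8$ members of $Y$ visit such a site in any board of $F'$. Choose a member $y^*$ that visits none of them. Let $O'_{p,l}$ be the collection containing its arrival at position $l$ of board $p$.

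These sets satisfy (O1) for $F'$. Every time in $O'_{p,l}$ is within $\varepsilon_p$ of the corresponding arrival of $y^*$. Consecutive arrivals of $y^*$ are at least $j(\varepsilon_p+\varepsilon_{p'})$ apart, so (O3) holds with $j-1$ in place of $j$. Finally, for $p=\min F$, the times in the first set are at least
$$u_j+4+j\varepsilon_p-\varepsilon_p=u_{j-1}+3+(j-1)\varepsilon_p,$$
which is (O2). ∎

By Lemmas 9 and 10, some family with $|F|=1$ is open. Its first openings have times above $u_1+3=H+3$, but all openings have times at most $H$. This contradiction proves Theorem 3. ∎
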